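# The optimal learning rate of vector-valued ranking in uniformly convex kernel spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the optimal worst-case exponent for learning the score differences in vector-valued ranking with bounded labels in a separable Banach space. The error is the mean square error of these differences, which for Hilbert space labels is the excess least square ranking risk. The hypothesis space is $q$-uniformly convex, its unit ball has uniform entropy $O(t^{-s})$, and the approximation error is at most $\lambda^\beta$, $0<\beta\le1$. Let $p'$ be the conjugate of the supremal Rademacher type of the label space, and put
$$\kappa=2+\frac{\min\{s,q\}}{\beta}+\min\Big\{\frac s\beta,\,p'\Big\}\Big(1-\frac2{p'}-\frac qs\Big)_+ .$$
We construct a space on which the minimax error with $m$ samples is at least $m^{-2/\kappa}$ up to logarithms. On every space satisfying the assumptions, a nonexplicit estimator has expected error $O(m^{-2/\kappa+\eta})$ for any given $\eta>0$.

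**Key Words:** Vector ranking, minimax lower bound, vector-valued RKBS, uniform convexity, Rademacher type

## 1 Introduction

In least square ranking one looks for a scoring function whose differences predict the differences between labels (see [1, 3]). Liu, Sheng and Ye [9] studied this problem for labels in a Hilbert space. Their bound for the regularized scheme in a vector-valued RKHS depends on the sample size through $m^{-1/(s+2)}$, where $s$ is the entropy exponent of the hypothesis space. They remarked, without proof, that the result extends to the vector-valued reproducing kernel Banach spaces (RKBS) of [22] by means of $q$-uniform convexity. We ask for the best exponent that such a theorem can have, whatever algorithm is used.

The closest earlier results concern regression. For an RKHS, optimal rates are known for scalar labels [18] and Hilbert space labels [2, 7, 12] under spectral assumptions, and there are rates that need no capacity assumption [23]. For scalar labels, entropy of order $t^{-s}$ leads to the squared error $m^{-2/(2+s)}$ (see [15, 21]). A $q$-uniformly convex ball of scalar functions has shattering dimension $O(t^{-q})$ by [11], so $s$ may then be replaced by $\min\{s,q\}$, up to logarithms. This argument does not apply to infinite-dimensional labels. For these there are entropy estimates [13], consistency theorems in Banach spaces [4], and the bound $m^{-1/q}$ of mirror descent for a convex Lipschitz risk on a fixed ball [17]. Rates for scalar RKBS regularization appear in [16].

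To our knowledge, the optimal exponent for vector-valued RKBS has not been determined before. We find it for every separable label space.

### 1.1 Vector-valued ranking in Banach spaces

Let $X$ be a compact metric space and $\Lambda\ne\{0\}$ a real separable Banach space. The sample $z=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from a Borel distribution $\rho$ on $X\times\{y:\|y\|_\Lambda\le1\}$. Write $f_\rho(x)=\int y\,d\rho(y|x)$ and
$$\mathcal V_\rho(g)=\int_X\int_X\|g(x)-g(x')\|_\Lambda^2\,d\rho_X(x)\,d\rho_X(x').$$
We measure a scoring function $f$ by $\mathcal V_\rho(f-f_\rho)$. Let
$$\mathcal E_\rho(f)=E\|(y-y')-(f(x)-f(x'))\|_\Lambda^2$$
be the ranking risk. If $\Lambda$ is a Hilbert space, then by [9, Lemma 2.1]
$$\mathcal V_\rho(f-f_\rho)=2\,Var(f-f_\rho)=\mathcal E_\rho(f)-\mathcal E_\rho(f_\rho).\tag{1}$$
For general $\Lambda$, Minkowski's inequality shows that $\mathcal V_\rho(f-f_\rho)^{1/2}$ bounds the quantity $\sqrt{\mathcal E_\rho(f)}-\sqrt{\mathcal E_\rho(f_\rho)}$ estimated in [9].

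Let $2\le q<\infty$ and $s>0$. Let $\mathcal B$ be a Banach space of continuous functions $X\to\Lambda$, with closed balls $\mathcal B_R$ about the origin. We call $\mathcal B$ a *$(q,s)$-space* if there are $c_q,c_s>0$ such that, for all $f,g\in\mathcal B$ and $t>0$,
$$\|f\|_\infty:=\sup_x\|f(x)\|_\Lambda\le\|f\|_{\mathcal B},\tag{2}$$
$$\Big\|\frac{f+g}2\Big\|_{\mathcal B}^q+c_q\|f-g\|_{\mathcal B}^q\le\frac{\|f\|_{\mathcal B}^q+\|g\|_{\mathcal B}^q}2,\tag{3}$$
$$\log\mathcal N(t,\mathcal B_1,\|\cdot\|_\infty)\le c_st^{-s}.\tag{4}$$
Here (3) is $q$-uniform convexity [20], and (4) is the covering number condition used in the proofs of [9]. We take the centres of a cover inside the ball, which only affects $c_s$.

The approximation error is
$$D(f_\rho,\lambda)=\inf_{f\in\mathcal B}\big(\mathcal V_\rho(f-f_\rho)+\lambda\|f\|_{\mathcal B}^2\big).$$
For $0<\beta\le1$, let $\mathcal P_\beta$ consist of all $\rho$ with $D(f_\rho,\lambda)\le\lambda^\beta$ for every $\lambda>0$. The minimax error is
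$$\mathcal R_m(\mathcal B,\beta)=\inf_{z\mapsto f_z}\ \sup_{\rho\in\mathcal P_\beta}E\,\mathcal V_\rho(f_z-f_\rho),$$
where the infimum is over all measurable estimators. We do not require $f_z\in\mathcal B$.

### 1.2 The optimal learning rate

The space $\Lambda$ has *type* $p\in[1,2]$ if, for some $T_p$ and all finite families $(v_i)$,
$$E\Big\|\sum_i\varsigma_iv_i\Big\|_\Lambda\le T_p\Big(\sum_i\|v_i\|_\Lambda^p\Big)^{1/p},$$
where the $\varsigma_i$ are independent uniform signs. Let $p_\Lambda$ be the supremum of these $p$. It equals $2$ for Hilbert spaces and finite-dimensional spaces, $\min\{p,2\}$ for $\ell_p$ with $1\le p<\infty$, and $1$ for $C[0,1]$. With $1/p+1/p'=1$, put
$$r=\min\{s,q\},\qquad\gamma=\Big(1-\frac2{p'}-\frac qs\Big)_+,\qquad\kappa(p)=2+\frac r\beta+\gamma\min\Big\{\frac s\beta,\,p'\Big\}.\tag{5}$$
The function $\kappa$ is continuous on $[1,2]$.

**Theorem 1.1.** For every $\Lambda$, $2\le q<\infty$ and $s>0$ there are a compact metric space $X$ and a $(q,s)$-space $\mathcal B$, isometric to $\ell_q$, with the following property. For each $0<\beta\le1$ there is $c>0$ such that
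$$\mathcal R_m(\mathcal B,\beta)\ge c\,m^{-2/\kappa(p_\Lambda)}(\log m)^{-8/s},\qquad m\ge2.\tag{6}$$

**Theorem 1.2.** For every $(q,s)$-space $\mathcal B$ of $\Lambda$-valued functions, every $0<\beta\le1$ and every $\eta>0$ there is $C$ such that
$$\mathcal R_m(\mathcal B,\beta)\le C\,m^{-2/\kappa(p_\Lambda)+\eta},\qquad m\ge1.\tag{7}$$

Several comments on (6) and (7) follow.

- **Hilbert space labels.** Here $\gamma=0$, so by (1) the optimal exponent of the excess ranking risk is
$$\frac{2\beta}{2\beta+\min\{s,q\}}.$$
For comparison, inserting $D(f_\rho,\lambda)\le\lambda^\beta$ in [9, Theorem 1.1] and balancing its two terms gives $4\beta/((4+3\beta)(s+2))$. For $q=2$ our exponent is the familiar one of kernel regression. For $s>q>2$ and $\beta=1$ it is $2/(2+q)$. This exceeds both the entropy exponent $2/(2+s)$ and the mirror descent exponent $1/q$, with no restriction on $\dim\Lambda$.

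- **When $s+2$ is the right denominator.** Take $\beta=1$. The optimal exponent of the root mean square error equals $1/(s+2)$ exactly when $s\le q$ or $p_\Lambda=1$. In all other cases it is larger. If $p=p_\Lambda>1$, it tends to $1/(q+p')$ as $s\to\infty$.

- **A second transition.** If $1<p=p_\Lambda<2$, then $\kappa$ increases until $s=q$, stays constant until $s=qp/(2-p)$, and then increases again. For a Hilbert hypothesis space, labels in $\ell_{4/3}$ and $\beta=1$,
$$\kappa=\begin{cases}s+2,&0<s\le2,\\4,&2\le s\le4,\\6-8/s,&s\ge4.\end{cases}$$
The last regime does not occur for finite-dimensional or Hilbert space labels.

- **Scope.** The estimator in Theorem 1.2 comes from a minimax theorem and depends on $\beta$ and $\eta$. We make no claim about its running time, or that regularized least squares attains (7). When $\Lambda$ is not a Hilbert space, $f_\rho$ need not minimize $\mathcal E_\rho$, and (6) concerns $\mathcal V_\rho$ only.

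- **Method.** We show that if one more observation says little about an approximation of $f_\rho$, then that approximation can be replaced by one with a much shorter description. A bounded number of such replacements removes the excess entropy. The ingredients are Maurey's sampling argument [14], sample compression [8], the information chain rule as used in [21], and the use of a compressed statistic in place of the parameter, as in [5]. The lower bound uses Assouad's method [19].

## 2 Proofs

We first fix notation and prove four lemmas. For $0<\varepsilon<1$ put
$$L=\varepsilon^{-1/\beta},\qquad R=\varepsilon L,\qquad\Delta=\min\{L^s,\varepsilon^{-p'}\},$$
with $\Delta=L^s$ if $p=1$. For $\kappa=\kappa(p)$, definition (5) says that
$$\varepsilon^{-\kappa}=\varepsilon^{-2}L^r\Delta^\gamma.\tag{8}$$

We write $\mathrm{KL}$ for relative entropy and $\mathsf I$ for mutual information. We use the chain rule, data processing, and Pinsker's inequality $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$. Data processing and the inequality $(1-u)\log(1-u)\ge-u$ give, for any event $G$ with $P(G)>0$,
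$$\log\frac1{Q(G)}\le\frac{\mathrm{KL}(P\|Q)}{P(G)}+\log\frac e{P(G)}.\tag{9}$$

We begin with the space for Theorem 1.1. Let $p=p_\Lambda$. If $\Lambda$ is infinite-dimensional, the Maurey–Pisier theorem [10] provides, for every $d$, vectors $e_1,\dots,e_d\in\Lambda$ with
$$\frac12\|w\|_p\le\Big\|\sum_{k=1}^dw_ke_k\Big\|_\Lambda\le\|w\|_p,\qquad w\in\mathbb R^d.\tag{10}$$
If $\Lambda$ is finite-dimensional, then $\gamma=0$. In that case we use only $d=1$ below, for which (10) is trivial.

For each pair of integers $j\ge1$, $l\ge0$ put
$$n=2^j,\qquad d=2^l,\qquad\omega=j+l,\qquad a=\omega^{-4/s}d^{-1/s}n^{1/q-1/r}\le1,$$
and take a *block* of $n$ new points $x_1,\dots,x_n$. Let $X$ be the one-point compactification of the discrete union of all blocks, with added point $\infty$. Split the coordinates of $w\in\ell_q$ into subvectors, assigning one subvector $w_i\in\mathbb R^d$ to each point $x_i$ of each block. Define
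$$f_w(x_i)=a\,d^{1/q-1/p}\sum_{k=1}^dw_{ik}e_k,\qquad f_w(\infty)=0,\qquad\|f_w\|_{\mathcal B}=\|w\|_q.\tag{11}$$

**Lemma 2.1.** The space $\mathcal B=\{f_w:w\in\ell_q\}$ is a $(q,s)$-space.

**Proof.** By (10), the map $w\mapsto f_w$ is injective. By (10) and Hölder's inequality, $\|f_w(x_i)\|_\Lambda\le a\|w_i\|_q$. This gives (2) and continuity at $\infty$. Clarkson's inequality gives (3) with $c_q=2^{-q}$.

For (4), we cover the restrictions of $\mathcal B_1$ to one block. If $t\ge a$, the zero function suffices. Otherwise put $v=a/t>1$ and $u=vn^{-1/q}$. At most $\min\{n,v^q\}=n\min\{1,u^q\}$ of the subvectors have $\|w_i\|_q>1/v$. Approximate each of these from a $(1/v)$-net of the unit ball of $\ell_q^d$ with at most $(3v)^d$ points, and replace the others by zero. The logarithm of the number of outcomes is at most
$$n\min\{1,u^q\}\big(\log(n+1)+d\log3v\big)\le Cjdn\min\{1,u^q\}(1+\log_+u)\le Cjdnu^r.$$
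Since $v>1$ and $r\le s$,
$$dnu^r\le dn^{1-r/q}a^st^{-s}=\omega^{-4}t^{-s}.$$
The equality holds both for $r=s$ and for $r=q$.

Thus the block contributes at most $C\omega^{-3}t^{-s}$, with $C$ depending only on $q$ and $s$. At most $\omega$ blocks share a value of $\omega$, and only finitely many blocks have $a>t$. Taking the product of the covers proves (4). ∎

The next three lemmas serve Theorem 1.2. In them $p$ is any type of $\Lambda$, and we work in the following finite model.

- The labels lie in a finite subset $Y$ of the unit ball of $\Lambda$.
- The instances lie in a finite set $\Omega$. Each $f\in\mathcal B$ has values $f(x)$, $x\in\Omega$, depending linearly on $f$, and (2)–(4) hold. Different elements of $\mathcal B$ may agree on $\Omega$.
- Errors are measured in a seminorm $|\cdot|\le\|\cdot\|_\Lambda$. We put $\delta(v,w)=\min\{|v-w|,1\}$.

A distribution $P$ on $\Omega\times Y$ has marginal $P_X$ and regression function $f_P$. Fix an integer $J\ge1$ and put
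$$\Theta=(2L)^{1/J}.$$
Constants denoted by $C$ may depend on $J,\beta,p,q,s,T_p,c_q,c_s$, but not on $\varepsilon$, $\Omega$, $Y$ or the seminorm. In particular $\log(e/\varepsilon)\le\log(eL)\le C\Theta$.

The first of these lemmas bounds the cost of guessing a mean. We write $y_P$ for the mean of a distribution $P$ on $Y$.

**Lemma 2.2.** Let $p>1$ and $0<a\le1$. For every distribution $Q$ on $Y$ there is a finitely supported probability $\nu_{Q,a}$ on $\Lambda$ such that, whenever $\mathrm{KL}(P\|Q)\le I<\infty$,
$$-\log\nu_{Q,a}\{v:\|v-y_P\|_\Lambda\le a\}\le C\log\frac ea\,\Big(1+a^{-p'}\min\{I,I^{p'/2}\}\Big).\tag{12}$$

**Proof.** Draw $\tau_0$ uniformly from the multiples of $a/2$ in $[0,2]$. If $\tau_0=0$, put $v=y_Q$. Otherwise let $k=\lceil(8T_p\tau_0/a)^{p'}\rceil$, draw independent uniform signs $\varsigma_i$ and labels $y_i\sim Q$, and put
$$v=y_Q+\frac{\tau_0}k\sum_{i=1}^k\varsigma_iy_i.$$
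Let $\nu_{Q,a}$ be the law of $v$.

Given $P$, put $\tau=\|P-Q\|_1\le2\min\{1,\sqrt I\}$. With probability at least $a/5$ we have $\tau_0\le\tau<\tau_0+a/2$. Condition on this event. If $\tau_0=0$, then $\|v-y_P\|_\Lambda\le\tau\le a$ and we are done. So assume $\tau\ge a/2$. Then $k\le C(\tau/a)^{p'}$.

Let $P^*$ be the law of $(\varsigma,y)$ when $y\sim|P-Q|/\tau$ and $\varsigma=\operatorname{sgn}(P(y)-Q(y))$. Under $P^*$ the vector $\varsigma y$ has mean $(y_P-y_Q)/\tau$, of norm at most one. By symmetrization and the type inequality, the average of $k$ independent copies has expected distance at most $2T_pk^{-1/p'}\le a/(4\tau_0)$ from this mean. Hence, if the pairs $(\varsigma_i,y_i)$ were drawn from $P^*$, we would have $\|v-y_P\|_\Lambda\le a$ with probability at least $1/2$.

For $u\ge0$ we have $|u-1|\log_+|u-1|\le C(u\log u-u+1)$. Indeed, the left side vanishes on $[0,2]$, and the ratio of the two expressions is bounded on $[2,\infty)$. So the relative entropy of $P^*$ with respect to the actual law of $(\varsigma_i,y_i)$ is
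$$\sum_y\frac{|P(y)-Q(y)|}\tau\log\frac{2|P(y)-Q(y)|}{\tau Q(y)}\le\log\frac4a+\frac{CI}\tau.$$
For $k$ pairs it is at most $Ca^{-p'}\big(\tau^{p'}\log(4/a)+\tau^{p'-1}I\big)$. Since $p'\ge2$, both $\tau^{p'}$ and $\tau^{p'-1}I$ are at most $C\min\{I,I^{p'/2}\}$. Now (9) gives (12). ∎

We pass from one mean to a whole function. This is where the exponent (5) arises.

**Lemma 2.3.** Let $p>1$ and $s>q$. There are constants $C_0,C_1$ with the following property. For every distribution $Q$ on $\Omega\times Y$ there is a discrete probability $\mu_Q$ on $\mathcal B_R$ such that, for all $P\ll Q$ and $f\in\mathcal B_R$, the set
$$\mathcal G(P,f)=\Big\{g\in\mathcal B_R:\int\delta(g,f)^2dP_X\le C_0\int\delta(f,f_P)^2dP_X+C_0\Theta\varepsilon^2\Big\}$$
satisfies
$$-\log\mu_Q(\mathcal G(P,f))\le C_1\Theta^{s+1}\varepsilon^{-\kappa}\big(\varepsilon^2+\mathrm{KL}(P\|Q)\big).\tag{13}$$

**Proof.** *Construction of $\mu_Q$.* Put
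$$\mathcal U=\{2^i\varepsilon:i\ge0\}\cap[\varepsilon,4R],\qquad\mathcal T=\mathcal U\cap[\varepsilon,1],\qquad\mathcal A=\{5^{-j}t:t\in\mathcal T,\ 1\le j\le J\}.$$
Each of these sets has at most $C\Theta$ elements. By (3), a nonempty closed convex set $F\subset\mathcal B_R$ has a unique element $g_F$ of least norm.

Start from $F=\mathcal B_R$ and repeat the following step. With probability $1/2$, stop and return $g_F$. Otherwise draw $x\sim Q_X$, draw $a$ uniformly from $\mathcal A$, and generate $v$ by one of two methods, chosen by a fair coin.

(i) Draw $v$ from $\nu_{Q(\cdot|x),a}$.

(ii) Draw $U$ uniformly from $\mathcal U$. Draw $h$ uniformly from a fixed $a$-net of $\mathcal B_U$ in $\|\cdot\|_\infty$ with at most $\exp(c_s(U/a)^s)$ elements. Put $v=g_F(x)+h(x)$.

Replace $F$ by $F'=\{g\in F:|g(x)-v|\le2a\}$. If $F'$ is empty, stop and return $0$. The procedure stops almost surely, and $\mu_Q$ is the law of its output.

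Fix $P$ and $f$, and write
$$\mathcal G=\mathcal G(P,f),\qquad I=\mathrm{KL}(P\|Q),\qquad I_x=\mathrm{KL}(P(\cdot|x)\|Q(\cdot|x)),\qquad b=1+I/\varepsilon^2.$$
Suppose that $f\in F$ but $g=g_F\notin\mathcal G$. We bound from below the probability of a step that keeps $f$ in the set and increases the least norm.

*Choice of the instance.* For $t\in\mathcal T$ let
$$G_t=\{x:P_X(x)>0,\ |g(x)-f(x)|\ge2t,\ |f(x)-f_P(x)|\le5^{-J}t\}.$$
If $\delta(g(x),f(x))\ge2\varepsilon$, some $t\in\mathcal T$ satisfies $2t\le\delta(g(x),f(x))<4t$. Therefore, $P_X$-almost everywhere,
$$\delta(g,f)^2\le4\varepsilon^2+16\cdot25^J\delta(f,f_P)^2+16\sum_{t\in\mathcal T}t^2\mathbf 1_{G_t}.$$
For a suitable $C_0$, the assumption $g\notin\mathcal G$ thus forces $P_X(G_t)>\varepsilon^2/t^2$ for some $t$. Fix this $t$ and put $G=\{x\in G_t:I_x\le2bt^2\}$. Since $\int I_x\,dP_X\le I$, Markov's inequality gives $P_X(G)\ge\varepsilon^2/(2t^2)\ge\varepsilon^2/2$. By (9),
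$$-\log Q_X(G)\le C\Theta b.\tag{14}$$

*Choice of the accuracy.* Fix $x\in G$ and define the nonincreasing function
$$N(a)=\inf\{\|h\|_{\mathcal B}:|g(x)+h(x)-f(x)|\le a\}.$$
By (2) we have $N(t)\ge t\ge\varepsilon$. Taking $h=f-g$ gives $N(5^{-J}t)\le2R=\varepsilon\Theta^J$. So some $a=5^{-j}t$ with $1\le j\le J$ satisfies $N(a)\le\Theta N(5a)$. Fix this $a$ and put $u_x=N(5a)\in[\varepsilon,2R]$.

Call a step at $x$ *successful* if it draws this $a$ and a vector $v$ with $|v-f(x)|\le2a$. After a successful step we have $f\in F'$ and $|g_{F'}(x)-f(x)|\le4a$. Hence $\|g_{F'}-g\|_{\mathcal B}\ge u_x$. The midpoint of $g$ and $g_{F'}$ lies in $F$, so its norm is at least $\|g\|_{\mathcal B}$. By (3),
$$\|g_{F'}\|_{\mathcal B}^q\ge\|g_F\|_{\mathcal B}^q+2c_qu_x^q.\tag{15}$$

*Probability of success.* We have $|f(x)-f_P(x)|\le a$, $I_x\le2bt^2$ and $a\ge5^{-J}t$. By Lemma 2.2, method (i) produces a suitable $v$ with probability at least
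$$\exp\big(-C\Theta\min\{b^{p'/2},\,b\varepsilon^{2-p'}\}\big).$$
For method (ii), some $U\in\mathcal U$ satisfies $N(a)<U\le2N(a)\le2\Theta u_x$, and the net of this $\mathcal B_U$ contains a suitable $h$. Taking the better method, we find that a step at $x$ succeeds with probability at least $\exp(-C\Theta^{s+1}\psi)$, where
$$\psi=\min\{(u_x/\varepsilon)^s,\ b^{p'/2},\ b\varepsilon^{2-p'}\}\in[1,(2L)^s].$$

We claim that $\psi^{1-q/s}\le Cb\Delta^\gamma$. If $\psi\le\varepsilon^{-p'}$, then $\psi\le2^s\Delta$ and
$$\psi^{1-q/s}\le\psi^{2/p'}\psi^\gamma\le Cb\Delta^\gamma.$$
If $\psi>\varepsilon^{-p'}$, then $\varepsilon^{-p'}\le2^s\Delta$ and
$$\psi^{1-q/s}\le b\varepsilon^{2-p'}\varepsilon^{p'q/s}=b(\varepsilon^{-p'})^{1-2/p'-q/s}\le Cb\Delta^\gamma.$$
This proves the claim. Also $\psi^{q/s}\le(u_x/\varepsilon)^q$. Together with (14), these bounds let us choose $A=C\Theta^{s+1}b\Delta^\gamma$ so that
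$$\tfrac12Q_X(G)\ge e^{-A},\qquad\operatorname{Prob}\{\text{success}\mid x\}\ge e^{-A(u_x/\varepsilon)^q}\quad(x\in G).\tag{16}$$

*Iteration.* For $F\ni f$ put
$$\Phi(F)=\frac{\|f\|_{\mathcal B}^q-\|g_F\|_{\mathcal B}^q}{c_q\varepsilon^q}\ge0.$$
We show by induction on $\lfloor\Phi(F)\rfloor$ that the procedure started at $F$ returns an element of $\mathcal G$ with probability at least $\frac12e^{-A\Phi(F)}$.

This is clear if $g_F\in\mathcal G$. Otherwise, by (15), a successful step at $x$ lowers $\Phi$ by at least $2(u_x/\varepsilon)^q\ge2$. In particular this case cannot occur when $\Phi(F)<2$. By (16) and the induction hypothesis, the required probability is at least
$$\frac12\sum_{x\in G}Q_X(x)\,e^{-A(u_x/\varepsilon)^q}\cdot\frac12e^{-A\Phi(F)+2A(u_x/\varepsilon)^q}\ge\frac12e^{-A\Phi(F)}.$$

Since $\Phi(\mathcal B_R)\le L^q/c_q$, we obtain $-\log\mu_Q(\mathcal G)\le C\Theta^{s+1}L^q\Delta^\gamma b$. By (8), with $r=q$, this is (13). ∎

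**Lemma 2.4.** Let $1\le p\le2$ and $s>0$. Let $\mathcal Q$ be the set of distributions $\rho$ on $\Omega\times Y$ for which some $f\in\mathcal B_R$ satisfies $\int|f-f_\rho|^2d\rho_X\le16\varepsilon^2$. If $n\ge C\Theta^{s+2}\varepsilon^{-\kappa}$ with $C$ large enough, there is an estimator $\hat f$ based on $n$ observations such that
$$\sup_{\rho\in\mathcal Q}E\int|\hat f-f_\rho|^2d\rho_X\le C\Theta\varepsilon^2.\tag{17}$$

**Proof.** Estimators with values in the convex hull of $Y$ form a compact convex subset of a finite-dimensional space. The average risk under a finitely supported prior on $\mathcal Q$ is continuous and convex in the estimator, and affine in the prior. Under these conditions the minimax theorem [6] allows us to interchange the minimum over estimators and the supremum over priors. It is therefore enough to obtain the bound on average over an arbitrary finitely supported prior, with an estimator that may depend on the prior.

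Draw $\rho$ from the prior and then $z_1,\dots,z_n$ independently from $\rho$. Write $S_i=(z_1,\dots,z_i)$. A *description at time $i$* is a discrete random element $V$ of $\mathcal B_R$ such that, given $(\rho,S_i,V)$, the observations $z_{i+1},\dots,z_n$ are independent with law $\rho$. Its *cost* $H$ and *error* $e(V)$ are defined by
$$H=\mathsf I(V;z_{i+1},\dots,z_n\mid S_i),\qquad e(V)^2=E\int\delta(V,f_\rho)^2d\rho_X.$$
Choosing an element of an $\varepsilon$-net of $\mathcal B_R$ as a function of $\rho$ gives a description at time $0$ with
$$H\le c_sL^s,\qquad e(V)\le5\varepsilon.\tag{18}$$

*From a description to an estimator.* Let $V$ be a description at time $i_0$ with cost $H$, and let $k$ be a positive integer with $i_0+k\le n$. By the chain rule, some deterministic $i\in[i_0,i_0+k)$ satisfies $\mathsf I(V;z_{i+1}\mid S_i)\le H/k$. Note that $V$ is also a description at time $i$.

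Let $Q$ be the conditional law of $z_{i+1}$ given $S_i$, and $P$ its conditional law given $(S_i,V)$. Then $P\ll Q$ almost surely, and
$$E\,\mathrm{KL}(P\|Q)\le H/k.\tag{19}$$
With $x=x_{i+1}$ we have $f_P(x)=E[f_\rho(x)\mid S_i,V,x]$.

For a fixed vector $v$ and a random vector $w$ with $|w|\le1$, we have $\delta(v,Ew)\le3E\delta(v,w)$. Indeed, $|v-w|\le3\delta(v,w)$ if $|v|\le2$, and $\delta(v,w)=1$ otherwise. Applying this conditionally gives
$$E\int\delta(V,f_P)^2dP_X\le9e(V)^2.\tag{20}$$
By Pinsker's inequality and (19), $E|f_Q(x)-f_P(x)|^2\le2H/k$. Also $|f_Q-f_\rho|\le2\delta(f_Q,f_\rho)$. The triangle inequality through $f_P$ and $V$ now yields
$$E\int|f_Q-f_\rho|^2d\rho_X\le C\big(H/k+e(V)^2\big).\tag{21}$$
The function $f_Q$ depends only on $S_i$. Giving it an arbitrary value in $Y$ wherever it is undefined makes it an estimator.

If $s\le q$ or $p=1$, then $\varepsilon^{-\kappa}=L^s/\varepsilon^2$. In these cases (18) and (21), with $k=\lceil\varepsilon^{-\kappa}\rceil$, finish the proof. Assume from now on that $s>q$ and $p>1$.

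*Shortening a description.* Given $(S_i,V)$, draw $W$ from $\mu_Q$ conditioned on $\mathcal G(P,V)$, independently of everything else. Then $W$ is a description at time $i$. The relative entropy of its conditional law with respect to $\mu_Q$ is $-\log\mu_Q(\mathcal G(P,V))$, and $\mu_Q$ depends only on $S_i$. By data processing, (13) and (19), the cost $H'$ of $W$ satisfies
$$H'\le\mathsf I(W;V\mid S_i)\le E\big[-\log\mu_Q(\mathcal G(P,V))\big]\le C_1\Theta^{s+1}\varepsilon^{-\kappa}\big(\varepsilon^2+H/k\big).\tag{22}$$
Given $(S_i,V,W)$, the instance $x_{i+1}$ has law $P_X$. So the definition of $\mathcal G$, inequality (20) and the triangle inequality give
$$e(W)^2\le C\big(e(V)^2+\Theta\varepsilon^2\big).\tag{23}$$

Take $k=\lceil C_1\Theta^{s+2}\varepsilon^{-\kappa}\rceil$. Then (22) implies $H'/k\le\varepsilon^2+\Theta^{-1}H/k$. Start from (18) and shorten the description $J'=\lceil J(s+2)\rceil$ times. Since $\Theta^{J'}\ge L^{s+2}$ and $L\ge1/\varepsilon$, the last description satisfies
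$$H/k\le J'\varepsilon^2+c_sL^s\Theta^{-J'}\le C\varepsilon^2.$$
Its squared error is at most $C\Theta\varepsilon^2$ by (23), because $J'$ does not depend on $\varepsilon$. One more application of (21) gives the required estimator. At most $(J'+1)k$ observations have been used. ∎

**Proof of Theorem 1.1.** Take the space (11), with $p=p_\Lambda$ and $\varepsilon=m^{-1/\kappa}$. We select one block. If $\gamma=0$, let $d=1$. Otherwise let $d$ be the power of two in $(\Delta/2,\Delta]$. Let $n$ be the power of two in $(n_0,2n_0]$, where $n_0=L^rd^{-r/s}\ge1$. This block has $\omega\le C\log m$. Since $r=q$ whenever $\gamma>0$, identity (8) gives
$$nd^{1-2/p'}\ge L^rd^{1-2/p'-r/s}\ge\tfrac12L^r\Delta^\gamma=\tfrac12m\varepsilon^2.\tag{24}$$

Put
$$c_0=2^{-2-1/r},\qquad h=c_0\varepsilon\omega^{-4/s},\qquad\tau=hd^{1/p'}.$$
As $d^{1/p'}\le1/\varepsilon$, we have $\tau\le c_0\le1/4$. For $\sigma\in\{-1,1\}^{n\times d}$, let $\rho_\sigma$ give mass $1/2$ to $(\infty,0)$ and mass $(1\pm\tau\sigma_{ik})/(4nd)$ to $(x_i,\pm e_k)$, where $x_1,\dots,x_n$ are the points of the block. Its regression function is
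$$f_\sigma(x_i)=hd^{-1/p}\sum_{k=1}^d\sigma_{ik}e_k,$$
extended by zero outside the block. By (10) and (11),
$$\mathcal V_{\rho_\sigma}(f_\sigma)\le4h^2\le\varepsilon^2,\qquad\|f_\sigma\|_{\mathcal B}=\frac{hn^{1/q}}a=c_0\varepsilon\,d^{1/s}n^{1/r}\le\varepsilon L.$$
Testing the infimum that defines $D$ with $0$ and with $f_\sigma$, we get
$$D(f_\sigma,\lambda)\le\varepsilon^2\min\{1,\lambda L^2\}\le\varepsilon^2(\lambda L^2)^\beta=\lambda^\beta.$$
Thus $\rho_\sigma\in\mathcal P_\beta$.

If $\sigma$ and $\sigma'$ differ in one entry, then by (24)
$$\mathrm{KL}(\rho_\sigma^m\|\rho_{\sigma'}^m)=\frac{m\tau}{2nd}\log\frac{1+\tau}{1-\tau}\le\frac{3mh^2}{2nd^{1-2/p'}}\le3c_0^2\le\frac12.$$
The two sample laws therefore have total variation distance at most $1/2$. Hence, when $\sigma$ is uniform, every estimate of an entry $\sigma_{ik}$ is wrong with probability at least $1/4$.

Given an estimator $f_z$, choose the row $\hat\sigma_i$ so that $hd^{-1/p}\sum_k\hat\sigma_{ik}e_k$ is nearest to $f_z(x_i)-f_z(\infty)$. Let $\theta_i$ be the fraction of wrong entries in this row. By (10) and the triangle inequality,
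$$\|f_z(x_i)-f_z(\infty)-f_\sigma(x_i)\|_\Lambda\ge\tfrac12h\theta_i^{1/p}\ge\tfrac12h\theta_i.$$
Keep in $\mathcal V_{\rho_\sigma}$ only the pairs with exactly one point equal to $\infty$. Averaging over $\sigma$ and the sample, we obtain
$$E\,\mathcal V_{\rho_\sigma}(f_z-f_\sigma)\ge\frac{h^2}{8n}\sum_{i=1}^nE\theta_i^2\ge\frac{h^2}{128}.$$
Since $h^2=c_0^2m^{-2/\kappa}\omega^{-8/s}$, this proves (6). ∎

**Proof of Theorem 1.2.** Fix a type $p$ of $\Lambda$, an integer $J$ and $0<\varepsilon<1$. We reduce ranking to the finite model.

*Passing to pairs.* Split the first $m-1$ observations into $n=\lfloor(m-1)/2\rfloor$ disjoint pairs. For a pair, and for any function $f$, write
$$\bar x=(x,x'),\qquad\bar y=\frac{y-y'}2,\qquad\bar f(\bar x)=\frac{f(x)-f(x')}2.$$
Then $\|\bar y\|_\Lambda\le1$ and $E[\bar y\mid\bar x]=\bar f_\rho(\bar x)$. Since $\|\bar f\|_\infty\le\|f\|_\infty$, conditions (2)–(4) remain true for the values $\bar f(\bar x)$. Let $\|\cdot\|_2$ denote the norm of $L^2(\rho_X\otimes\rho_X;\Lambda)$.

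The infimum defining $D$ is attained, because $\mathcal B$ is reflexive and the functional is convex, continuous and coercive. For $\rho\in\mathcal P_\beta$, the choice $\lambda=L^{-2}$ therefore gives $f\in\mathcal B_R$ with $\mathcal V_\rho(f-f_\rho)\le\varepsilon^2$. Fix a finite $\varepsilon$-net $\mathcal F$ of $\mathcal B_R$ in $\|\cdot\|_\infty$. Some $f_0\in\mathcal F$ then satisfies $\|\bar f_0-\bar f_\rho\|_2\le2\varepsilon$.

*Discretization.* We make three choices, none of which depends on $\rho$.

1. By uniform continuity, choose a Borel map $\pi$ from $X\times X$ onto a finite subset $\Omega$ such that $\|\bar g(\pi\bar x)-\bar g(\bar x)\|_\Lambda\le\varepsilon$ for all $\bar x$ and $g\in\mathcal F$.
2. By the Hahn–Banach theorem, choose finitely many functionals $\varphi$ of norm one such that the seminorm $|v|=\max_\varphi|\varphi(v)|$ equals $\|v\|_\Lambda$ on all vectors $\bar g_1(\bar x)-\bar g_2(\bar x)$ with $g_1,g_2\in\mathcal F$ and $\bar x\in\Omega$.
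3. The unit ball of $\Lambda$ is totally bounded for $|\cdot|$. Choose a Borel map $\pi'$ from this ball onto a finite subset $Y$ of it with $|\pi'y-y|\le\varepsilon$.

Let $\tilde\rho$ be the law of $(\pi\bar x,\pi'\bar y)$. We have $\|\bar f_0\circ\pi-\bar f_\rho\|_2\le3\varepsilon$ and
$$\bar f_0(\pi\bar x)-f_{\tilde\rho}(\pi\bar x)=E\big[\bar f_0(\pi\bar x)-\bar f_\rho(\bar x)\mid\pi\bar x\big]+E\big[\bar y-\pi'\bar y\mid\pi\bar x\big].$$
By Jensen's inequality, $\int|\bar f_0-f_{\tilde\rho}|^2d\tilde\rho_X\le16\varepsilon^2$. Thus $\tilde\rho\in\mathcal Q$.

*The estimator.* Suppose that $n\ge C\Theta^{s+2}\varepsilon^{-\kappa}$, and apply the estimator $\hat f$ of Lemma 2.4 to the discretized pairs. For $\bar x\in\Omega$, let $\hat g(\bar x)$ be a point of $\{\bar g(\bar x):g\in\mathcal F\}$ nearest to $\hat f(\bar x)$ in $|\cdot|$. On $\Omega$,
$$\|\hat g-\bar f_0\|_\Lambda=|\hat g-\bar f_0|\le2|\hat f-\bar f_0|.$$
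Hence (17) gives $E\|\hat g\circ\pi-\bar f_\rho\|_2^2\le C\Theta\varepsilon^2$.

Use the remaining instance $x_m$ as a reference point and put $f_z(x)=2\hat g(\pi(x,x_m))$. Then
$$f_z(x)-f_\rho(x)+f_\rho(x_m)=2(\hat g\circ\pi-\bar f_\rho)(x,x_m).$$
Constants do not affect $\mathcal V_\rho$, and $x_m$ is independent of $\hat g$. Therefore
$$E\,\mathcal V_\rho(f_z-f_\rho)\le16\,E\|\hat g\circ\pi-\bar f_\rho\|_2^2\le C\varepsilon^{2-1/(\beta J)}.$$

For large $m$, the condition on $n$ holds with
$$\varepsilon=(C/m)^{1/(\kappa(p)+(s+2)/(\beta J))}.$$
The resulting exponent tends to $2/\kappa(p)$ as $J\to\infty$. If $p_\Lambda=1$, take $p=1$. Otherwise take $p<p_\Lambda$ close to $p_\Lambda$ and use the continuity of $\kappa$. This proves (7) for large $m$. For the remaining values of $m$ take $f_z=0$, whose error is at most $4$, and enlarge $C$. ∎
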